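# Tight memory–time bounds for smooth, symmetric, initialization-free multi-agent optimization on rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The violation-free algorithm of Tan, Liu, Johansson and Dimarogonas handles $M$ coupling constraints with $M$ dynamic states per agent and arbitrary initialization. On a ring of $N$ agents its time constant is of order $N^4$. We determine how far this can be improved on a basic constraint-coupled quadratic program. We consider time-invariant rules of finite range that treat both neighbors alike, are continuously differentiable and Lipschitz stable at a uniform equilibrium, and converge exactly from all nearby states. With $s\ge M$ states per agent and bounded spectral radius, the best time constant is $\Theta(N^{\lceil 4M/s\rceil})$. Each of the four possible orders is attained by a violation-free algorithm that broadcasts $2M$ numbers. If the rule does not depend on the network size, no finite memory improves on $N^4$. On tori whose dimension is large relative to the memory, this last bound persists for infinitely many side lengths, with an arbitrarily small loss in the exponent, even if agents can tell their neighbors apart.

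## I. Introduction

In constraint-coupled optimization, $N$ agents solve

$$\min_{x_1,\dots,x_N}\ \sum_i f_i(x_i)\quad\text{s.t.}\quad \sum_i (A_i^\top x_i+b_i)\le 0\in\mathbb R^M, \tag{1}$$

where $f_i,A_i,b_i$ are private to agent $i$. When the inequalities are control barrier function (CBF) conditions, they must also hold during the computation. Tan, Liu, Johansson and Dimarogonas [1] achieve this by shifting the local constraints by $Ly$, where $L$ is the graph Laplacian, and running $\dot y=-Lc$ on the local multipliers $c$. A similar decomposition appears in [2]. The state $y$ may start anywhere and has $M$ entries per agent, whereas the memory used in [3] grows with the degree.

The Laplacian enters this feedback loop twice, so the time constant on a ring is of order $N^4$. Subsequent work adds acceleration [4], fast parameter variation [5], and preservation of local feasibility [6], the last two with a tunable optimality gap. Oracle lower bounds for coupled constraints, such as those in [7], do not restrict memory. We ask what speed a given memory permits.

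The closest results concern averaging. Olshevsky and Tsitsiklis [8] prove an $\Omega(N^2)$ bound for smooth rules with one state per agent, and ask what additional variables can achieve. Their rules may differ between agents, and their data are the initial states. We borrow their use of linearization.

Exact, internally stable estimators with arbitrary initialization are designed in [9]–[11]. These include an optimal linear single-state estimator [10] and faster ones with two and four states. We therefore regard the upper bounds for scalar linear averaging as known. Donato Ridgley, Freeman and Lynch [12] explain why a single Laplacian forces a choice between arbitrary initialization and internal stability. Proposition 1 is a general algebraic form of their observation.

Under Assumption 1 below, our contributions are as follows.

1. A symmetric rule on a ring with $s$ states and spectral radius at most one has time constant $\Omega(N^{\lceil 4M/s\rceil})$. This holds even if it is tuned to $N$ and may violate the constraints.
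2. Violation-free algorithms attain this bound on our benchmark quadratic program (QP), giving the table below. The designs with $2M$ and $4M$ states also handle heterogeneous smooth, strongly convex costs with full-rank constraint matrices.
3. A symmetric rule that is not tuned to $N$ has time constant $\Omega(N^4)$ for every finite $s$. Thus [1] is order-optimal in this class. Without symmetry, a nearly identical bound holds along a sequence of high-dimensional tori.

| States per agent | Best time constant |
|---|---|
| $M\le s<4M/3$ | $\Theta(N^4)$ |
| $4M/3\le s<2M$ | $\Theta(N^3)$ |
| $2M\le s<4M$ | $\Theta(N^2)$ |
| $4M\le s$ | $\Theta(N)$ |

To our knowledge, the lower bounds beyond order $N$ for several states, and the cubic regime, are new.

Section II defines the model, and Sections III and IV prove the first lower bound. Section V gives the algorithms. Section VI treats untuned rules, and Section VII examines the hypotheses through examples.

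## II. Preliminaries and problem setup

*Notations:* Vectors are stacked by agents, and $\bar r$ is the average of the $r_i$. Inequalities and maxima of vectors are entrywise. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

### A. Problem setup

Our benchmark is the CBF-type QP with nominal inputs $r_i\in\mathbb R^M$,

$$\min_x\ \sum_i\tfrac12\|x_i-r_i\|^2\quad\text{s.t.}\quad\sum_i x_i\le0. \tag{2}$$

Its solution is $x_i^\star(r)=r_i-\max(\bar r,0)$. Lower bounds for (2) apply to every problem class containing it. They also apply to average estimation, with $r_i-x_i$ as the estimate.

The agents occupy the torus $\mathbb Z_n^d$. The *ring* is the case $d=1$, $n=N$. A *rule* with $s$ states and range $R$ is a system

$$\dot\xi_i=\mathcal F\big((\xi_{i+j},r_{i+j})_{\|j\|_1\le R}\big),\qquad x_i=\mathcal X\big((\xi_{i+j},r_{i+j})_{\|j\|_1\le R}\big),\qquad \xi_i\in\mathbb R^s. \tag{3}$$

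Communication within distance $R$ is unrestricted. The data $r_i$ and output $x_i$ do not count as states. A rule on the ring is *symmetric* if both maps are invariant under $j\mapsto-j$. This holds whenever agents aggregate their neighbors' broadcasts by summation.

**Assumption 1.** There are $\xi^\circ\in\mathbb R^s$ and $r^\circ>0$ such that $\mathcal F,\mathcal X$ are $C^1$ near the constant list $(\xi^\circ,r^\circ)$. There are $K,\tau>0$ such that, for constant data $r$ and all sufficiently small

$$\delta=\|\xi(0)-\mathbf 1\otimes\xi^\circ\|+\|r-\mathbf 1\otimes r^\circ\|,$$

we have, for all $t\ge0$,

$$\|\xi(t)-\mathbf 1\otimes\xi^\circ\|\le K\delta,\qquad \|x(t)-x^\star(r)\|\le K\delta e^{-t/\tau}. \tag{4}$$

The first inequality is Lipschitz stability. The second is exact convergence without a prescribed initialization. We call $\tau$ a *time constant*. The constant $K$ and the neighborhood may depend arbitrarily on the network size, and equilibria need not be isolated.

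Increasing all gains merely rescales time. We therefore call a rule *normalized* if the Jacobian of the network dynamics at the equilibrium has spectral radius at most one. Until Section VI, the rule may be designed separately for each $N$.

On (2), the algorithm of [1] reads $\dot y=-L\max(r+Ly,0)$. It is symmetric, with $s=M$ and $R=2$. Its Jacobian at $y=0$, $r=\mathbf 1\otimes r^\circ$ is $-L^2$, so it satisfies Assumption 1 on the ring with $\tau\asymp N^4$.

## III. Linearized problem

With derivatives evaluated at the equilibrium, define

$$F(\theta)=\sum_j\frac{\partial\mathcal F}{\partial\xi_j}e^{\mathrm i j\cdot\theta},\qquad B(\theta)=\sum_j\frac{\partial\mathcal F}{\partial r_j}e^{\mathrm i j\cdot\theta},$$

$$C(\theta)=-\sum_j\frac{\partial\mathcal X}{\partial\xi_j}e^{\mathrm i j\cdot\theta},\qquad E(\theta)=I-\sum_j\frac{\partial\mathcal X}{\partial r_j}e^{\mathrm i j\cdot\theta}.$$

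Let $H(u,\theta)=E+C(uI-F)^{-1}B$. Frequencies are taken modulo $2\pi$.

**Lemma 1.** *Let Assumption 1 hold and $\theta\in(2\pi/n)\mathbb Z^d$. For constant $r$, every solution of $\dot\xi=F(\theta)\xi+B(\theta)r$ is bounded. Moreover:*

1. *If $\theta=0$, then $C\xi+(E-I)r\to0$.*
2. *If $\theta\ne0$, then $C\xi+Er=O(e^{-t/\tau})$. The rational function $H(\cdot,\theta)$ has no pole in $\operatorname{Re}u>-1/\tau$ and vanishes at $u=0$.*

*Proof.* Fix $t$, scale the initial and data perturbations to zero, and differentiate in (4). The linearization then satisfies the same bounds. It decouples into Fourier modes. Since $x_i^\star=r_i-\bar r$ near the equilibrium, the displayed outputs are the modes of $x^\star-x$. For $\theta\neq0$ and $\xi(0)=0$, the output has Laplace transform $H(u,\theta)r/u$. This must be holomorphic in $\operatorname{Re}u>-1/\tau$. ∎

For a symmetric rule, $F,B,C,E$ are real polynomial matrices of degree at most $R$ in $\lambda=2-2\cos\theta$. We use this variable here and in Section IV, where implied constants depend only on $R$ and $s$. The nonzero frequencies give the set

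$$\Lambda=\{4\sin^2(\pi j/N):1\le j\le N/2\}.$$

**Proposition 1 (Two Laplacian factors per constraint).** *Let a normalized symmetric rule satisfy Assumption 1, with $N$ large in terms of $R,s$. There is a real polynomial $p(u,\lambda)$ such that:*

1. *It is monic of degree $k$ in $u$, with $M\le k\le s$, and has degree at most $Rs$ in $\lambda$.*
2. *For all but at most $Rs^2$ values $\lambda\in\Lambda$, its roots satisfy $|u|\le1$ and $\operatorname{Re}u\le-1/\tau$.*
3. *$\lambda^{2M}$ divides $p(0,\lambda)$.*

*Proof.* We first remove the states that do not affect the output. Let $\mathcal O=[C;CF;\dots;CF^{s-1}]$ have rank $k$ over $\mathbb R(\lambda)$. A nonzero minor of order $k$ has degree at most $Rs^2$. Thus the rank drops at no more than $Rs^2$ values of $\lambda$, which we call exceptional.

By the Smith normal form, there is a polynomial matrix $T$ with polynomial inverse such that the last $s-k$ columns of $\mathcal OT$ vanish. Since $\ker\mathcal O$ is $F$-invariant,

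$$T^{-1}FT=\begin{bmatrix}F_o&0\\ *&*\end{bmatrix},\qquad T^{-1}B=\begin{bmatrix}B_o\\ *\end{bmatrix},\qquad CT=[C_o,\ 0].$$

The subsystem $(F_o,B_o,C_o,E)$ inherits Lemma 1. Set $p=\det(uI-F_o)$. It divides $\det(uI-F)$, which gives the degree bound and $|u|\le1$. At a nonexceptional $\lambda\in\Lambda$ the subsystem is observable, so output decay forces $\operatorname{Re}u\le-1/\tau$ for every root.

The matrix $pH$ is polynomial. Multiplying it by the polynomial $\det(uI-F)/p$ gives $\det(uI-F)H$, so its degree in $\lambda$ is at most $R(s+1)$. At $u=0$ it vanishes for every nonexceptional $\lambda\in\Lambda$. For large $N$ we obtain the identity of rational functions

$$E=C_oF_o^{-1}B_o. \tag{5}$$

Now consider $\lambda=0$. Averaging a bounded solution over time shows that the range of $B_o(0)$ lies in that of $F_o(0)$. Hence $B_o(0)=F_o(0)Y$ for a constant matrix $Y$.

Constant solutions must have zero error. Applied to $\xi=-Yr$, this gives $E(0)-C_o(0)Y=I$. Applied with $r=0$, it gives $\ker F_o(0)\subseteq\ker C_o(0)$, so $C_o(0)=WF_o(0)$ for a constant $W$. We can therefore write

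$$B_o-F_oY=\lambda\tilde B,\qquad C_o-WF_o=\lambda\tilde C,$$

with $\tilde B,\tilde C$ polynomial. By (5),

$$\lambda^2\tilde CF_o^{-1}\tilde B=E-C_oY-\lambda W\tilde B=:\tilde E,\qquad \tilde E(0)=I_M.$$

Comparing ranks gives $k\ge M$. The Schur complement formula gives

$$\det F_o\,\det\tilde E=(-1)^M\lambda^{2M}\det\begin{bmatrix}F_o&\tilde B\\ \tilde C&0\end{bmatrix}.$$

Since $\det\tilde E(0)=1$, Point 3 follows. ∎

## IV. Lower bound for a given memory

Considering only the product of the roots leads to the exponent $4M/s$. This is the type of argument used for centralized iterations by Arjevani, Shalev-Shwartz and Shamir [13]. We show that stability across the whole spectrum rounds the exponent up.

**Theorem 1.** *For every $R,s$ there are $c>0$ and $N_0$ with the following property. If a normalized symmetric rule with $s$ states and range $R$ satisfies Assumption 1 on a ring with $N\ge N_0$, then $s\ge M$ and*

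$$\tau\ge cN^{\lceil4M/s\rceil}.$$

*Proof.* Take $p,k$ from Proposition 1 and put $q=\lceil4M/k\rceil$. It suffices to show $\tau\gtrsim N^q$.

*Step 1: Coefficient inequalities.* For $0\le i\le k$, let $a_i(\lambda)$ be the coefficient of $u^{2k-2i}$ in $p^2$. These polynomials have degree at most $D=2Rs$. Also $a_0=1$, and $\lambda^{4M}$ divides $a_k$.

At a nonexceptional $\lambda\in\Lambda$, all roots of $p^2$ lie in the open left half-plane. By the Hermite–Biehler theorem [14], the even part of such a real polynomial, viewed as a polynomial in $u^2$, has only negative real roots. Newton's inequalities make its positive coefficients log-concave. Moreover, $a_1$ and $a_{k-1}/a_k$ are the second elementary symmetric functions of the roots of $p^2$ and of their reciprocals, respectively. Therefore

$$a_{i-1}a_{i+1}\le a_i^2,\qquad a_1\le2k^2,\qquad a_{k-1}/a_k\le2k^2\tau^2. \tag{6}$$

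*Step 2: Passing to monomials.* For $\lambda>0$, let $\hat a_i(\lambda)$ be the largest absolute value of a monomial term of $a_i$. Let $j_i(\lambda)$ be the largest degree attaining it. Then $j_i$ is nondecreasing in $\lambda$, with $j_0=0$ and $j_k\ge4M$.

Consider the sample points $4\sin^2(\pi2^l/N)\in\Lambda$, for $1\le2^l\le N/2$. The first is of order $N^{-2}$, the last is at least $2$, and consecutive ratios lie in $[2,4]$.

Discard the exceptional points. Also discard those at which two nonzero terms of some $a_i$ have absolute ratio in $[1/(2D),2D]$. Each pair of terms removes at most $1+\log_2(4D^2)$ points, so only $O(1)$ points are discarded. For large $N$, every $\lambda\in[N^{-2},1]$ is thus within a constant factor of a remaining point.

At each remaining point, $\frac12\hat a_i\le a_i\le\frac32\hat a_i$. Changing $\lambda$ by a constant factor changes $\hat a_i$ by at most a constant factor. With $\beta_i=\hat a_i/\hat a_{i-1}$, (6) now gives

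$$\beta_{i+1}\lesssim\beta_i\ \text{ on }[N^{-2},1],\qquad \beta_1(1)\lesssim1,\qquad \tau^{-2}\lesssim\beta_k(N^{-2}). \tag{7}$$

*Step 3: Integrality of the degrees.* Let $i(\lambda)$ be the least index such that $j_i(\lambda)>(q-1)i$. It exists because $j_k\ge4M>(q-1)k$, and it is positive. By minimality and integrality,

$$j_{i(\lambda)}(\lambda)-j_{i(\lambda)-1}(\lambda)\ge q. \tag{8}$$

Let $\lambda$ decrease from $1$ to $N^{-2}$ and follow the quantity $\beta_{i(\lambda)}(\lambda)/\lambda^q$. It starts at $O(1)$ by (7). While the index is constant, the quantity cannot increase: by (8), $\beta_i$ is continuous and piecewise monomial with exponents at least $q$.

As $\lambda$ decreases, the index can only increase. It therefore changes at most $k-1$ times. By (7), each change multiplies the quantity by at most a constant. A last application of (7) gives

$$\tau^{-2}\lesssim\beta_k(N^{-2})\lesssim N^{-2q}.\qquad ∎$$

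**Remark 1 (Discrete time).** The proof also applies to iterations $\xi_i^+=\xi_i+\mathcal F$, with $\tau\ge1$ measured in rounds. No normalization is needed. The observable roots satisfy $|1+u|\le e^{-1/\tau}$, hence $|u|\le2$ and $\operatorname{Re}u\le-1/(2\tau)$.

## V. Proposed algorithms

In this section the graph is any connected undirected graph. Scale its Laplacian $L$ so that its nonzero eigenvalues lie in $[\varepsilon^2,1]$, where $\varepsilon>0$ is known. On the ring we may take $\varepsilon=\sin(\pi/N)$. We also write $L$ for $L\otimes I_M$, and put $Z=\{z:\sum_i z_i=0\}$.

Following [1], agent $i$ sets $z_i=(Ly)_i$ and outputs the minimizer $x_i(z_i)$ of

$$\phi_i(z_i)=\min\{f_i(x_i):A_i^\top x_i+b_i+z_i\le0\}. \tag{9}$$

Summing the local constraints shows that the output is feasible for (1) for every $y$. All algorithms below are therefore violation-free.

**Assumption 2.** Each $f_i$ is $\mu_i$-strongly convex with Lipschitz gradient, and each $A_i$ has full column rank.

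The following facts are standard (compare [1], [4]). A proof is in the Appendix.

**Proposition 2 (Local problems).** *Let Assumption 2 hold.*

1. *Each $\phi_i$ is convex, and its gradient is the multiplier $c_i$ of (9). Both $c_i$ and $x_i$ are Lipschitz in $z_i$.*
2. *The function $\sum_i\phi_i$ attains its minimum on $Z$, and every minimizer yields the solution of (1).*
3. *If all optimal multipliers of (1) are positive, then $\sum_i\phi_i$ is strongly convex near any such minimizer, with modulus $\min_i\mu_i/\|A_i\|^2$.*

A *common-matrix QP* is the case $f_i=\frac12\|x_i-x_{\mathrm{nom},i}\|^2$ and $A_i=A$, with $A$ of full column rank. It includes (2). Define

$$r_i=A^\top x_{\mathrm{nom},i}+b_i,\qquad w=r+Ly.$$

The local multipliers are then one common function of $w_i$. If every $w_i$ equals $\bar r$, they agree, and the output is optimal.

### A. Two or four states per constraint

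Let $\Psi(z)=\sum_i\psi_i(z_i)$. In general we take $\psi_i=\phi_i$. For a common-matrix QP we may instead take $\psi_i=\frac12\|r_i+z_i\|^2$. Let $\mathcal D$ be either $\frac{d}{dt}$ or $\frac{d^2}{dt^2}+\gamma\frac d{dt}$, with $\gamma>0$.

**Algorithm 1** (agent $i$, arbitrary initial state).

1. Broadcast $y_i,\hat g_i\in\mathbb R^M$.
2. Output the solution of (9), and compute $g_i=\nabla\psi_i((Ly)_i)$.
3. Update

$$\mathcal Dy_i=\hat g_i-g_i,\qquad \mathcal D\hat g_i=-(L\hat g)_i+\varepsilon^2(g_i-\hat g_i). \tag{10}$$

The two choices of $\mathcal D$ use $2M$ and $4M$ states.

**Theorem 2.** *Let $\Psi$ be convex with Lipschitz gradient and attain its minimum on $Z$. From every initial state, the state of (10) converges, and $Ly$ tends to a minimizer $z^\star$.*

*Suppose also that $\Psi$ is $\mu$-strongly convex near $z^\star$, with $0<\mu\le1$, and put $\nu=\varepsilon\sqrt{\mu/3}$. Then $\|Ly-z^\star\|$ is $O(e^{-\nu^2t})$ in the first-order version. It is $O(e^{-\nu t/2})$ in the second-order version with $\gamma=2\nu$.*

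*Proof.* Write $\delta=\varepsilon^2$. First project $y,\hat g$ onto $Z$ and set $\zeta=(y,\hat g)$. On $Z\times Z$ define

$$\|\zeta\|_*^2=y^\top Ly+\delta^{-1}\|\delta y+\hat g\|^2,\qquad U(\zeta)=\Psi(Ly)+\frac{\hat g^\top L\hat g}{2\delta}.$$

With $g$ also projected onto $Z$,

$$\begin{bmatrix}L+\delta I&I\\ I&\delta^{-1}I\end{bmatrix}\begin{bmatrix}\hat g-g\\ -L\hat g+\delta(g-\hat g)\end{bmatrix}=-\begin{bmatrix}Lg\\ \delta^{-1}L\hat g\end{bmatrix}.$$

The square matrix is the Gram matrix of $\|\cdot\|_*$. Hence the projected system is $\mathcal D\zeta=-\nabla_*U(\zeta)$.

For a convex function on a Euclidean space with Lipschitz gradient and a minimizer, both the gradient flow [15] and the damped second-order flow [16] converge to a minimizer. In the latter the velocity tends to zero. Thus $\zeta$ and $g$ converge. The averages satisfy

$$(\mathcal D+\delta)\bar{\hat g}=\delta\bar g,\qquad \mathcal D(\delta\bar y+\bar{\hat g})=0,$$

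so they converge as well.

For any increment $(y,\hat g)\in Z\times Z$, the bound $L\succeq\delta I$ on $Z$ gives

$$\|(y,\hat g)\|_*^2\le3y^\top Ly+2\delta^{-1}\|\hat g\|^2,$$

$$\mu\|Ly\|^2+\delta^{-1}\hat g^\top L\hat g\ge\mu\delta\,y^\top Ly+\|\hat g\|^2.$$

Therefore $U$ is $\nu^2$-strongly convex in $\|\cdot\|_*$ near the limit $\zeta^\star$. The trajectory eventually stays in that neighborhood, which proves the first rate.

For the second rate we use the standard Lyapunov function (see [17])

$$V=U(\zeta)-U(\zeta^\star)+\tfrac12\|\dot\zeta+\nu e\|_*^2,\qquad e=\zeta-\zeta^\star.$$

Strong convexity gives $\langle\nabla_*U,e\rangle_*\ge U(\zeta)-U(\zeta^\star)+\frac{\nu^2}2\|e\|_*^2$. Consequently,

$$\dot V=-\nu\|\dot\zeta\|_*^2-\nu^2\langle e,\dot\zeta\rangle_*-\nu\langle\nabla_*U,e\rangle_*\le-\nu V.$$

Since $V\ge\frac{\nu^2}{2}\|e\|_*^2$, the claim follows. ∎

Under Assumption 2, Algorithm 1 thus solves (1) from every initial state. The rates apply when all optimal multipliers are positive. For common-matrix QPs they always apply, with the quadratic $\psi_i$ and $\mu=1$.

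### B. One extra state for three constraints

Consider a common-matrix QP. Divide the constraints into blocks of three, with at most one smaller block. A block of size $m$ has residuals $w^j=r^j+Ly^j\in\mathbb R^N$, $1\le j\le m$, and one additional variable $y^{m+1}\in\mathbb R^N$. Each agent stores $\lceil4M/3\rceil$ numbers.

**Algorithm 2** (each block, arbitrary initial state).

1. Broadcast the local entries of $y^1,\dots,y^m$, and output the solution of (9).
2. Broadcast the local entries of $w^1,\dots,w^m$.
3. Update

$$\dot y^{j+1}=Lw^j\quad(1\le j\le m),\qquad \dot y^1=-\sigma y^1-\sum_{j=1}^{m+1}\kappa_j(L)y^j. \tag{11}$$

The gains are listed below, together with a polynomial used in the proof.

| $m$ | $\kappa_1(\lambda),\dots,\kappa_{m+1}(\lambda)$ | $P_m(u,\lambda)$ |
|---|---|---|
| 1 | $2\lambda,\ 1$ | $(u+\lambda)^2$ |
| 2 | $(1+\varepsilon)\lambda,\ \varepsilon+\lambda,\ 1$ | $(u+\lambda)(u^2+\varepsilon\lambda u+\lambda^3)$ |
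| 3 | $2\varepsilon\lambda,\ \varepsilon^2+2\lambda,\ 2\varepsilon,\ 1$ | $(u^2+\varepsilon\lambda u+\lambda^3)^2$ |

The residual of each constraint drives the *next* variable in the block. This lets the constraints share the extra state.

**Theorem 3.** *There is $\sigma\in(0,1]$, depending only on $\varepsilon$, such that for every common-matrix QP and every initial state, the state of (11) converges and*

$$\|w(t)-\mathbf 1\otimes\bar r\|=O(e^{-\varepsilon^3t/4}).$$

*Proof.* Along an eigenvector of $L$ with eigenvalue $\lambda$, the characteristic polynomial is

$$u^{m+1}+\sigma u^m+\sum_{j=1}^{m+1}\kappa_j(\lambda)\lambda^{2j-2}u^{m+1-j}=P_m(u,\lambda)+\sigma u^m.$$

For $\lambda\in[\varepsilon^2,1]$, the quadratic $u^2+\varepsilon\lambda u+\lambda^3$ has negative discriminant. Its roots have real part $-\varepsilon\lambda/2$. Hence all roots of $P_m$ have real part at most $-\varepsilon^3/2$.

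By continuity of roots and compactness of $[\varepsilon^2,1]$, a sufficiently small $\sigma>0$ keeps all real parts below $-\varepsilon^3/3$. Each nonzero mode then converges at the stated rate to an equilibrium, where $\lambda w^j=0$.

In the zero mode, $y^2,\dots,y^{m+1}$ are constant and $\dot y^1=-\sigma y^1+\text{const}$. This mode also converges, and $\bar w=\bar r$ throughout. ∎

**Corollary 1.** *Fix $s\ge M$ and $R\ge2$. Among normalized symmetric rules satisfying Assumption 1 for (2) on the ring, the infimum of the time constants is $\Theta(N^{\lceil4M/s\rceil})$. This order is attained by a violation-free rule that broadcasts $2M$ numbers and converges from every initial state.*

*Proof.* The lower bound is Theorem 1. For the upper bound, use $\dot y=-Lw$, Algorithm 2, or one of the two versions of Algorithm 1 with $g=w$. These have $M$, $\lceil4M/3\rceil$, $2M$ and $4M$ states. Their time constants are $O(\varepsilon^{-4})$, $O(\varepsilon^{-3})$, $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$, where $\varepsilon\asymp1/N$. Unused states are made to decay independently.

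Each system is linear in its state and data, and all its solutions converge. It therefore has a uniform equilibrium for uniform data, and a bounded evolution operator. The output $x_i=r_i-\max(w_i,0)$ is Lipschitz, and is smooth near $w_i=r^\circ>0$. This verifies Assumption 1. The Jacobians are bounded independently of $N$, so a constant rescaling of time normalizes them. ∎

## VI. A special case: rules independent of the network size

The faster algorithms above use $\varepsilon$, whereas the algorithm of [1] does not. Call a rule *untuned* if the same $\mathcal F,\mathcal X,\xi^\circ,r^\circ$ satisfy Assumption 1 for all sufficiently large $n$. The constants in (4) may still vary with $n$. In this section, implied constants may depend on the rule.

**Theorem 4.**

1. *Every untuned symmetric rule on rings, of any finite memory and range, has $\tau\gtrsim N^4$ for all large $N$.*
2. *For every $s,M$ and $\eta>0$ there is $d$ with the following property. Every untuned rule on the tori $\mathbb Z_n^d$ with $s$ states and finite range has $\tau\ge n^{4-\eta}$ for infinitely many $n$. No symmetry is required.*

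*Proof.* *Step 1: The slow block.* By Lemma 1, zero is a semisimple eigenvalue of $F(0)$, if it is an eigenvalue at all. For small $\theta$, let $\Pi(\theta)$ be the Riesz projection of $F(\theta)$ for the eigenvalues near zero. It is analytic in $\theta$ [18]. Change coordinates by

$$\Pi(\theta)\Pi(0)+(I-\Pi(\theta))(I-\Pi(0)),$$

and then choose a real basis adapted to $\Pi(0)$. This gives $F=\operatorname{blkdiag}(F_0,F_1)$, with $F_0(0)=0$ and $F_1(0)$ invertible. Split $B,C$ accordingly. Replacing $\theta$ by $-\theta$ still conjugates all these matrices.

At $\theta=0$, boundedness gives $B_0=0$. Constant solutions have zero error, which gives $C_0=0$ and $E-C_1F_1^{-1}B_1=I$ there. Hence

$$H=H_1+C_0(uI-F_0)^{-1}B_0, \tag{12}$$

where $H_1$ is analytic near $(u,\theta)=(0,0)$ and $H_1(0,0)=I$.

The linear Taylor term of $(F_0,B_0,C_0)$ is $\mathrm i\ell(\theta)$ for a real linear map $\ell$. We may regard $\ell$ as taking values in $\mathbb R^m$, with $m=s^2+2sM$. Let $X(\theta)$ be the quadratic Taylor term of $F_0$, which is real.

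*Step 2: A slow pole.* Let $\theta=hv\in(2\pi/n)\mathbb Z^d$, with $h>0$ and $\|v\|=1$. Write $X=X(v)$. Suppose that, for some $\varrho\in(0,1]$:

- $\|\ell(v)\|\le h^2$;
- every eigenvalue of $X$ has modulus at most $4h^2$ or at least $2\varrho$;
- $h\varrho^{-s}$ is smaller than a sufficiently small constant.

We claim that

$$1/\tau\lesssim h^4\varrho^{-3s}. \tag{13}$$

Taylor expansion gives $B_0,C_0=O(h^2)$ and

$$F_0=h^2(X+\Delta),\qquad \Delta=\mathrm ihS+O(h^2),$$

with $S$ real and bounded. On the circle $|z|=\varrho$, Cramer's rule gives $Q=(zI-X)^{-1}=O(\varrho^{-s})$. Therefore

$$(zI-X-\Delta)^{-1}=Q+Q\Delta Q+O(h^2\varrho^{-3s}).$$

Multiply by $z/(2\pi\mathrm i)$, take traces, and integrate around the circle, using $Q'=-Q^2$. The sum of the enclosed eigenvalues of $X+\Delta$ is

$$\operatorname{tr}(XP)+\operatorname{tr}(\Delta P)+O(h^2\varrho^{-3s}),\qquad P=\frac1{2\pi\mathrm i}\oint Q\,dz.$$

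The first trace is $O(h^2)$. The matrix $P$ is real and $O(\varrho^{-s})$, so the term $\mathrm ihS$ contributes no real part. The real part of the sum is thus $O(h^2\varrho^{-3s})$. By boundedness, every eigenvalue has nonpositive real part. Hence *each* enclosed eigenvalue has real part $O(h^2\varrho^{-3s})$.

On $|u|=h^2\varrho$, (12) gives $\|H-I\|=O(h\varrho^{-s})<1$. But $H(0,\theta)=0$ by Lemma 1. By the maximum principle, $H$ has a pole inside this circle. That pole is $h^2$ times one of the enclosed eigenvalues, and its real part is at most $-1/\tau$. This proves (13).

*Step 3: Rings.* For a symmetric rule the matrices are even in $\theta$, so $\ell=0$. Take $v=1$ and $h=2\pi/N$. Fix $\varrho\le1$ so that all nonzero eigenvalues of $X(1)$ have modulus at least $2\varrho$. Then (13) proves Point 1.

*Step 4: Tori.* Choose $\alpha\in(0,1/s)$ and then $d$ such that

$$\frac{4-3s\alpha}{1+\alpha}>4-\eta,\qquad \frac dm-1>(2/\alpha)^{s+1}.$$

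For a large integer $J$, the map $\ell$ sends $\{0,\dots,J\}^d$ into a cube of side $O(J)$ in $\mathbb R^m$. By the pigeonhole principle there is a nonzero $k\in\mathbb Z^d$ with

$$\|k\|_\infty\le J,\qquad \|\ell(k)\|\lesssim J^{1-d/m}.$$

Put $v=k/\|k\|$, $h_0=J^{-1/\alpha}$ and $h_{j+1}=h_j^{2/\alpha}$. The $s+1$ intervals $(h_j^2,h_j^\alpha)$, $0\le j\le s$, are disjoint. One of them contains no modulus of an eigenvalue of $X(v)$. For that $j$, set

$$n=\lceil2\pi\|k\|/h_j\rceil,\qquad h=2\pi\|k\|/n\in[h_j/2,h_j],\qquad \varrho=h^\alpha/2.$$

Then $hv=2\pi k/n$, and the three conditions of Step 2 hold for large $J$. Since $J\le h^{-\alpha}$, we have $n\lesssim h^{-1-\alpha}$. Thus (13) gives

$$\tau\gtrsim n^{(4-3s\alpha)/(1+\alpha)}.$$

Finally, $n\to\infty$ as $J\to\infty$, which proves Point 2. ∎

## VII. Examples

The following untuned rules for (2) use the output $x=r-\max(w,0)$ and the unscaled Laplacian. Each gives $\dot w=-Lw$, and hence a time constant $O(N^2)$ on the ring with only $M$ states. Each violates one hypothesis of Theorems 1 and 4.1.

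### A. Prescribed initialization

Take $w=r+z$ and $\dot z=-Lw$. The output converges to the optimum if $\sum_i z_i(0)=0$. The second inequality in (4) fails for other initial states.

### B. Unbounded states

Take $w=r+Ly$ and $\dot y=-w$, in the spirit of [12]. This rule is violation-free and exact from every initial state. However, $\bar y$ grows linearly when $\bar r\ne0$, so the first inequality in (4) fails.

### C. One variable per edge

On $\mathbb Z_n^d$, let agent $i$ store $y_{i,e}\in\mathbb R^M$ for each coordinate vector $e$. Set

$$w_i=r_i+\sum_e(y_{i,e}-y_{i-e,e}),\qquad \dot y_{i,e}=w_{i+e}-w_i.$$

This rule satisfies Assumption 1 with $\tau=O(n^2)$, but it is not symmetric on the ring. It uses $dM$ states. By Theorem 4.2, an untuned rule can achieve this speed in every dimension only if its memory grows with the degree.

## VIII. Conclusion

For normalized symmetric rules satisfying Assumption 1, the best time constant for (2) on a ring is $\Theta(N^{\lceil4M/s\rceil})$. Constraint satisfaction at all times costs nothing in this order. The algorithm of [1] has the least possible memory in this class. Improving its order of convergence requires both at least a third more memory and tuning to the network size.

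The bounds concern exponential rates, and we make no claim that transient constants are uniform in $N$. The lower bounds do not cover nonsmooth rules, such as the sign-based update in [1], or inexact methods. We have attained the cubic rate only for common-matrix QPs. Whether $\lceil4M/3\rceil$ states suffice for that rate with heterogeneous constraint matrices remains open.

## Appendix

*Proof of Proposition 2.* Let $h_i(c)=f_i^*(-A_ic)$, where $f_i^*$ is the convex conjugate. Under Assumption 2, $h_i$ is strongly convex and its gradient is $\|A_i\|^2/\mu_i$-Lipschitz. Problem (9) is strictly feasible, so

$$\phi_i(z_i)=\max_{c\ge0}\{c^\top(z_i+b_i)-h_i(c)\}.$$

Thus $\phi_i$ is a translate of the conjugate of a strongly convex function. Its gradient is the maximizer $c_i$ and is Lipschitz. So is $x_i=\nabla f_i^*(-A_ic_i)$. This proves Point 1.

For $z\in Z$ the local solutions are feasible for (1), so $\sum_i\phi_i(z_i)$ is at least the optimal value. Let $x^\star$ solve (1), and put $v_i=A_i^\top x_i^\star+b_i$ and $z_i=\bar v-v_i$. Then $z\in Z$ and each $x_i^\star$ is locally feasible, so equality holds. This proves Point 2.

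At a minimizer on $Z$, the gradients $c_i$ coincide. The local KKT conditions, with feasibility and complementarity summed over the agents, show that their common value is the multiplier of (1). If it is positive, then nearby $z_i+b_i=\nabla h_i(c_i)$. Cocoercivity of $\nabla h_i$ gives

$$(c_i-c_i')^\top(z_i-z_i')\ge\frac{\mu_i}{\|A_i\|^2}\|z_i-z_i'\|^2,$$

which proves Point 3. ∎
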